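\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{\bf Minimax Bandit Regret for Arbitrary Effective Loss Ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonstochastic $K$-armed bandits in which, before each round, the learner is shown an interval containing the loss of each arm. We determine the minimax regret up to a universal constant for every array of interval radii, with no restriction on the horizon or on how the radii vary across arms and rounds. In particular, the regret is at most a constant times the Euclidean norm of this array, with no logarithmic factor and no additive term. This answers a question of Cesa-Bianchi and Shamir. The optimal algorithm is tuned using the radii. When these are only revealed online, we show that the best possible competitive ratio is $\Theta(\log K/\log\log K)$. The upper bounds come from a simple scheme in which a common price splits the problem into $K$ one-armed problems.
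\end{abstract}

\section{Introduction}

The minimax regret of nonstochastic bandits with $K$ arms, $T$ rounds and losses in $[0,1]$ is of order $\sqrt{KT}$ \cite{auer,inf}, and much work has gone into finding conditions under which one can do better. A natural candidate is that the losses within each round are close to one another. By itself this does not help \cite{gl}, so the learner needs some side information. For instance, a router may have a forecast of the delay on each route, accurate for some routes and crude for others, with an accuracy that changes during the day.

Cesa-Bianchi and Shamir \cite{cbs} modeled this by telling the learner, before round $t$, that the loss of arm $i$ lies within a radius $\epsilon_t(i)$ of a center $m_t(i)$. Their main theorem is a reduction which, applied to a tuned Exp3, gives regret of order
\begin{equation}\label{eq:cbs}
\sqrt{(\log K)\sum_{t=1}^T\Big(K\epsilon_t(j_t)^2+\sum_{i\in G_t}\epsilon_t(i)^2\Big)}~.
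\end{equation}
Here $j_t$ is the arm whose interval starts lowest, and $G_t$ is the set of arms whose intervals meet that of $j_t$. For constant radii and a long enough horizon, they proved a lower bound of order $\sqrt{T\sum_i\epsilon(i)^2}$. They asked whether the term $K\epsilon_t(j_t)^2$, which can cost a factor of $\sqrt K$, is needed. Later algorithms \cite{bcl,wl} give other bounds that apply to this problem. These carry logarithmic factors, as well as an additive term of $K\log T$ times the overall loss range, however small most of the radii are.

In this paper we find the minimax regret for \emph{every} array of radii. Up to a universal constant, it equals
\begin{equation}\label{eq:gammaeps}
\Gamma_\epsilon=\min_{c_1,\dots,c_K\ge0}\ \max\left\{\sum_{i=1}^Kc_i~,~~\max_{i}\sum_{t=1}^T\min\Big\{\epsilon_t(i),\frac{\epsilon_t(i)^2}{c_i}\Big\}\right\},
\end{equation}
where the inner minimum is $\epsilon_t(i)$ if $c_i=0$. One can think of $c_i$ as what the learner is willing to lose by exploring arm $i$, and of the sum over $t$ as the advantage that this arm can then hide. We always have $\Gamma_\epsilon\le\sqrt{\sum_{t,i}\epsilon_t(i)^2}$, and the gap can be polynomial. Our algorithm also exploits the centers. In particular, it attains \eqref{eq:cbs} with both $K\epsilon_t(j_t)^2$ and $\log K$ deleted.

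Like the step size behind \eqref{eq:cbs}, the parameters of our algorithm depend on sums over all rounds. We therefore also ask what is lost when nothing is known in advance. We give an algorithm without parameters whose regret exceeds the tuned bound by a factor of $\Ocal(\log K/\log\log K)$, and show that this factor cannot be improved, even against an oblivious adversary.

We fix the model in \secref{sec:setting}. The algorithm, its relation to earlier work and the matching lower bound appear in \secref{sec:known}, and \secref{sec:online} treats ranges revealed online. The proofs are in the appendices.

\section{Setting and notation}\label{sec:setting}

There are $K\ge2$ arms and $T\ge1$ rounds. An oblivious adversary fixes intervals
\[
[a_t(i),b_t(i)]=[m_t(i)-\epsilon_t(i),\,m_t(i)+\epsilon_t(i)]
\]
and losses $\ell_t(i)\in[a_t(i),b_t(i)]$. We call the array of all intervals the \emph{schedule}. In round $t$ the learner sees that round's $K$ intervals, plays an arm $I_t$, and observes only $\ell_t(I_t)$. The regret against arm $k$, and the regret, are
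\[
R_T(k)=\E\left[\sum_{t=1}^T\ell_t(I_t)\right]-\sum_{t=1}^T\ell_t(k)
\qquad\text{and}\qquad R_T=\max_kR_T(k)~.
\]
Losses may be any real numbers. Our results are invariant under shifting and rescaling, so the lower bound constructions can be placed in $[0,1]$. We write $x_+=\max\{x,0\}$, and $\one_A$ for the indicator of $A$.

Let $b_t^*=\min_ib_t(i)$, and call an arm attaining this minimum \emph{safe} in round $t$. The \emph{width} and the \emph{overlap} of arm $i$ are
\[
w_t(i)=2\epsilon_t(i)\qquad\text{and}\qquad d_t(i)=\big(b_t^*-a_t(i)\big)_+\le w_t(i)~.
\]
An arm with zero overlap cannot beat a safe arm in that round.

\section{Known ranges}\label{sec:known}

We begin with a version of \eqref{eq:gammaeps} that takes the centers into account. For a \emph{budget} $c>0$, let
\[
h_t(i,c)=d_t(i)\min\Big\{1,\frac{w_t(i)}{c}\Big\},\qquad h_t(i,0)=d_t(i),\qquad H_i(c)=\sum_{t=1}^Th_t(i,c)~.
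\]
Each $H_i$ is continuous and nonincreasing on $[0,\infty)$, and tends to $0$. Hence we can define, for $D>0$,
\[
C_i(D)=\min\{c\ge0:H_i(c)\le D\}
\qquad\text{and}\qquad
\Gamma=\min_{c_1,\dots,c_K\ge0}\max\Big\{\sum_ic_i,\ \max_iH_i(c_i)\Big\}.
\]
Also, let $V_i=\sum_td_t(i)w_t(i)$ and $V=\sum_iV_i$. Then
\begin{equation}\label{eq:facts}
C_i(D)\le\frac{V_i}{D}\qquad\text{and}\qquad\max_{t,i}d_t(i)\le\Gamma\le\sqrt V~.
\end{equation}
Indeed, $H_i(c)\le V_i/c$ gives the first inequality, and the budgets $c_i=V_i/\sqrt V$ give the last (if $V=0$, all overlaps vanish and $\Gamma=0$). For the middle one, either $c_i\ge w_t(i)\ge d_t(i)$, or $h_t(i,c_i)=d_t(i)$.

The algorithm has a budget $c_i\ge0$ and a regret target $X_i>0$ for each arm. An arm with $c_i>0$ holds an account, whose balance $W_i$ is initially $c_i$. Round $t$ proceeds as follows.
\begin{enumerate}
\item Deposit $(c_i/X_i)\,h_t(i,c_i)$ in the account of each arm $i$ with $c_i>0$.
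\item Define the demand of arm $i$ at price $\lambda$ by
\[
q_{t,i}(\lambda)=\frac{\big(W_i+\lambda-a_t(i)\big)_+\,\big(W_i+\lambda-b_t(i)\big)_+}{c_iX_i}~,
\]
or $q_{t,i}(\lambda)=0$ if $c_i=0$. Let $\lambda_t$ be the largest $\lambda\le b_t^*$ such that $\sum_iq_{t,i}(\lambda)\le1$.
\item Draw $J_t=i$ with probability $q_{t,i}(\lambda_t)$ for $i=1,\dots,K$, and $J_t=0$ with the remaining probability.
\item If $J_t=i\ge1$, play $i$ and add $\lambda_t-\ell_t(i)$ to $W_i$. If $J_t=0$, play a safe arm and leave the balances unchanged.
\end{enumerate}
The price is well defined, because the total demand is continuous, nondecreasing, and zero for small enough $\lambda$. It is also piecewise quadratic, so $\lambda_t$ can be found by sorting $K$ breakpoints and solving a quadratic equation.

The event $J_t=0$ can occur only if $\lambda_t=b_t^*$, and then the loss incurred is at most $\lambda_t$. Thus, for every arm $k$,
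\begin{equation}\label{eq:split}
\ell_t(I_t)-\ell_t(k)\le\sum_{i=1}^K\one_{J_t=i}\big(\ell_t(i)-\lambda_t\big)+\big(\lambda_t-\ell_t(k)\big)~.
\end{equation}
Each term on the right compares a single arm with the price. The analysis shows that no account is ever overdrawn, which controls the sum. It also shows that an arm which tends to beat the price gets richer at a definite rate, which controls the last term.

\begin{theorem}\label{thm:upper}
If $H_i(c_i)\le X_i$ for all $i$, then for every arm $k$ the algorithm satisfies
\[
R_T(k)\le2X_k+2\sum_{i=1}^Kc_i~.
\]
In particular, for every schedule there is a choice of parameters for which $R_T\le4\Gamma$.
\end{theorem}

The parameters depend on the schedule, but never on the losses. The following corollary answers the question of \cite{cbs}.

\begin{corollary}\label{cor:norm}
Given the $K$ numbers $\sum_{t\,:\,i\in G_t}\epsilon_t(i)^2$, the algorithm can be tuned so that
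\[
R_T\le8\sqrt{\sum_{t=1}^T\sum_{i\in G_t}\epsilon_t(i)^2}~.
\]
\end{corollary}

\subsection{Related work}

Our model is a special case of learning with predictable sequences \cite{rs}. Apart from \cite{cbs}, the closest upper bounds are the following two, both for losses in $[-1,1]$. Bubeck, Cohen and Li \cite{bcl} obtain regret
\[
\Ocal\big(\sqrt{L\log K}+K\log T\big)\qquad\text{whenever}\quad\sum_{t,i}\ell_t(i)^2\le L~.
\]
For intervals with a common center, this already trades the term $K\epsilon_t(j_t)^2$ for an additive one. Wei and Luo \cite{wl} allow arbitrary predictions $m_t(i)\in[-1,1]$, and for a step size $\eta\le1/162$ obtain regret
\[
\Ocal\Big(\frac{K\log T}{\eta}+\eta\sum_t\big(\ell_t(k)-m_t(k)\big)^2\Big),
\]
where $k$ is the best arm. These algorithms do not need the individual radii, and their bounds involve the realized errors, which may be smaller. As functions of the radii, however, the bounds can be far from optimal. Suppose that all centers are $0$, one arm has radius $1$, and the others have radius $T^{-1/2}$. For $K\ge T$, both bounds and \eqref{eq:cbs} are $\Omega(T)$, whereas ours is $\Ocal(\sqrt T)$ for every $K$.

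Arm-dependent ranges that are constant in time are studied in \cite{bdhn}. Thune and Seldin \cite{ts} get regret scaling with the effective range from a second observation in each round. The reduction in \cite{cbs} also covers other feedback models, whereas we only consider bandit feedback.

Several ingredients of our algorithm have precedents. Choosing actions through an auction among bidders who hold wealth and receive an allowance appears in \cite{odc}. Sampling probabilities quadratic in the balance correspond to the $1/2$-Tsallis entropy \cite{inf,zs}, and \cite{cbs} already suggested the forecaster of \cite{inf} as a way to remove the $\log K$ from \eqref{eq:cbs}. Updates linear in the observed loss, without importance weighting, were developed by Zimmert and Marinov \cite{zm}. Our deposits play the role of the correction and bias terms in \cite{wl,mz,zm}. The step specific to our problem is the demand curve, which vanishes exactly when a single pull could empty the account. It lets us treat arbitrary centers and radii with no cap on a step size, and hence with no additive term.

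\subsection{Lower bound}

Call a schedule \emph{aligned} if $a_t(j)\le m_t(i)$ for all $t,i,j$. This holds, for arbitrary radii, if the intervals of each round have a common center or a common lower endpoint. \thmref{thm:upper} is tight on each aligned schedule.

\begin{theorem}\label{thm:lower}
Fix an aligned schedule and a possibly randomized learner, who may know the whole schedule. Suppose that $B_1,\dots,B_K>0$ satisfy $R_T(i)\le B_i$ for all $i$ and all losses consistent with the schedule. If $B_k=\min_iB_i$, then
\[
\sum_{i\ne k}C_i(32B_i)\le32B_k~.
\]
Consequently, the learner's worst-case regret on this schedule is at least $\Gamma/64$.
\end{theorem}

The proof follows the plan of Lattimore's lower bound for unequal regret guarantees \cite{lat}: all arms but one are slightly bad, and the learner must pay to rule out that any of them is slightly good. We choose the gaps round by round so that information about an arm is never cheaper in one round than a fixed rate. Together, the two theorems give the result announced in the introduction.

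\begin{corollary}\label{cor:minimax}
Fix any array of radii, known to the learner, and let the adversary choose the centers and the losses. The minimax regret $R^*$ satisfies
\[
\Gamma_\epsilon/64\le R^*\le8\,\Gamma_\epsilon~.
\]
If the radii $\epsilon(1)\ge\dots\ge\epsilon(K)$ are constant in time, then with $\epsilon(K+1)=0$,
\[
\Gamma_\epsilon=\min_{0\le k\le K}\max\left\{\sqrt{T\sum_{i\le k}\epsilon(i)^2}~,~~T\epsilon(k+1)\right\}.
\]
\end{corollary}

In the example of the previous subsection, $\Gamma_\epsilon=\sqrt T$, while $\sqrt{T\sum_i\epsilon(i)^2}=\sqrt{T+K-1}$. So the Euclidean norm of the radii is not the right answer in general. Particular centers can make the problem easier still. If arm $i$ always has losses in $[0,w(i)]$, then all overlaps equal $w_{\min}=\min_iw(i)$, and the minimax regret is of order
\[
\Gamma=\min\Big\{Tw_{\min},\ \sqrt{Tw_{\min}\textstyle\sum_iw(i)}\Big\}.
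\]

\begin{remark}
Some condition on the centers is needed in \thmref{thm:lower}. Append to any schedule two rounds with zero radii and losses $(L,0,\dots,0)$ and $(0,L,\dots,L)$, where $L>0$. This lowers the minimax regret by $L$ and leaves $\Gamma$ unchanged.
\end{remark}

\section{Ranges revealed online}\label{sec:online}

Now suppose that the learner initially knows only $K$. The budgets must then grow as the intervals arrive. Whenever a budget proves too small, we multiply it by a power of some $\rho\ge2$ and open a new account for that arm. A large $\rho$ wastes budget, while a small $\rho$ opens too many accounts. The two costs balance at the number $\kappa>2$ defined by $\kappa^{\kappa-1}=2K$, which satisfies $\kappa=\Theta(\log K/\log\log K)$ as $K\to\infty$.

\begin{theorem}\label{thm:online}
There is an algorithm, given only $K$, which for every horizon, schedule and consistent losses satisfies
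\[
R_T\le80\min\Big\{\kappa\,\Gamma,\ \sqrt{2V\log_2(4K)}\Big\}.
\]
\end{theorem}

Since $V\le4\sum_t\sum_{i\in G_t}\epsilon_t(i)^2$, the term $K\epsilon_t(j_t)^2$ can be removed from \eqref{eq:cbs} with no tuning at all. Our last result shows that the factor $\kappa$ has the optimal order.

\begin{theorem}\label{thm:onlinelower}
Let $K\ge16$, and let $M=\Theta(\log K/\log\log K)$ be the largest integer with $M^{2M}\le K$. There is a schedule with all centers equal to $0$ and $\Gamma\le6$ with the following property. For every learner who knows the schedule only up to a relabeling of the arms, there are a relabeling and consistent losses for which $R_T\ge M/2$.
\end{theorem}

In particular, \thmref{thm:upper} cannot be matched by tuning a single step size as a symmetric function of the arms' intervals. Some advance information about individual arms is necessary. We do not settle whether the logarithm in the second bound of \thmref{thm:online} is needed against an oblivious adversary.

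\appendix

\section{Proof of \thmref{thm:upper}}

We analyze one account at a time. All we use about the price is that it is determined before $J_t$ is drawn and is at most $b_t^*$. The lemma therefore still applies if other accounts are closed or opened along the way.

\begin{lemma}\label{lem:account}
Let $E$ be a fixed block of consecutive rounds. Suppose that arm $i$ starts $E$ with balance $c$ and uses parameters $c\ge0$ and $X>0$ throughout $E$, where $\sum_{t\in E}h_t(i,c)\le X$. Then
\[
\text{(a)}\quad\sum_{t\in E}\one_{J_t=i}\big(\ell_t(i)-\lambda_t\big)\le2c\quad\text{almost surely,}
\qquad\text{(b)}\quad\E\sum_{t\in E}\big(\lambda_t-\ell_t(i)\big)\le2X~.
\]
\end{lemma}

\begin{proof}
If $c=0$, then $J_t\ne i$ and $\lambda_t-\ell_t(i)\le d_t(i)=h_t(i,0)$ in every round, so both claims hold. Assume $c>0$ and put $\beta=cX$.

Fix a round $t\in E$ and condition on the past, writing $\E_t$ for the conditional expectation. Abbreviate $d=d_t(i)$, $w=w_t(i)$, $h=h_t(i,c)$, and let
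\[
u=\lambda_t-a_t(i),\qquad z=b_t(i)-\lambda_t,\qquad g=\lambda_t-\ell_t(i)~.
\]
Then $u+z=w$ and $-z\le g\le u$. Since $\lambda_t\le b_t^*$, we also have $z\ge0$ and $u\le d$. Let $W^-$ be the balance at the start of the round, $W=W^-+ch/X$ the balance after the deposit, and $W^+$ the balance at the end of the round.

The event $J_t=i$ has positive probability only if $W>z$, and on this event $W^+=W+g\ge W-z>0$. Otherwise $W^+=W\ge W^-$. By induction, the balance is always positive. The final balance is the initial $c$, plus deposits totalling at most $c$, minus the sum in (a). This proves (a).

For (b) we track the potential $\beta/W$, using two claims.

\medskip\noindent\textbf{Claim 1.} $\displaystyle g+\E_t\Big[\frac{\beta}{W^+}\Big]-\frac\beta W\le d\min\Big\{1,\frac wW\Big\}$.

\smallskip
Suppose first that $W\le z$. Then the demand is zero, and the left-hand side is $g\le u$. If $u\le0$ we are done. If $u>0$, then $W\le z<w$, so the right-hand side is $d\ge u$.

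Suppose now that $W>z$. Then $W+u\ge W-z>0$, and $J_t=i$ has probability $(W+u)(W-z)/\beta$. The left-hand side equals
\[
g-\frac{(W+u)(W-z)\,g}{W(W+g)}=\frac{uz}{W}-\frac{(u-g)(g+z)}{W+g}\le\frac{uz}{W}~.
\]
To check the identity, multiply by $W(W+g)$: both sides become $Wg^2-Wg(u-z)+uzg$. If $u\le0$, then $uz/W\le0$. If $u>0$, then $z<\min\{W,w\}$ and $u\le d$, which gives the claim.

\medskip\noindent\textbf{Claim 2.} $\displaystyle d\min\Big\{1,\frac wW\Big\}\le h+\frac{\beta}{W^-}-\frac\beta W$.

\smallskip
By the definition of $h$,
\[
d\min\Big\{1,\frac wW\Big\}\le h\max\Big\{1,\frac cW\Big\}\le h+\frac{c^2h}{W^2}~.
\]
By the definition of the deposit,
\[
\frac\beta{W^-}-\frac\beta W=\frac{c^2h}{W^-W}\ge\frac{c^2h}{W^2}~,
\]
and the claim follows.

\medskip
The two claims give $g\le h+\beta/W^--\E_t[\beta/W^+]$. Take expectations, which are finite because there are finitely many histories, and sum over $t\in E$. The potential telescopes. It starts at $\beta/c=X$ and stays positive, so the total is at most $\sum_{t\in E}h_t(i,c)+X\le2X$.
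\end{proof}

To prove the theorem, sum \eqref{eq:split} over $t$, and apply part (a) to every arm and part (b) to arm $k$, with $E=\{1,\dots,T\}$. If $\Gamma>0$, budgets attaining the minimum in its definition, together with $X_i=\Gamma$, give $R_T\le4\Gamma$. If $\Gamma=0$, all overlaps vanish by \eqref{eq:facts}. With zero budgets the algorithm then always plays a safe arm, and $R_T\le0$.

\section{Proof of \thmref{thm:lower}}

Let $c_i=C_i(32B_i)$ and $S=\{i\ne k:c_i>0\}$. By continuity, $H_i(c_i)=32B_i$ for every $i\in S$. We must show that $\sum_{i\in S}c_i\le32B_k$.

\subsection{The loss distributions}

Let $a_t^*=\max_ja_t(j)$. Alignment gives $a_t^*\le m_t(i)\le b_t(i)$ for all $i$. Hence $a_t^*\le b_t^*$ and $d_t(i)=b_t^*-a_t(i)$. The point $\mu_t=(a_t^*+b_t^*)/2$ satisfies
\[
\mu_t-a_t(i)\ge\frac{d_t(i)}2\qquad\text{and}\qquad b_t(i)-\mu_t\ge\frac{b_t(i)-a_t^*}{2}\ge\frac{w_t(i)}4~.
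\]
So $\mu_t-d_t(i)/4$, $\mu_t$ and $\mu_t+w_t(i)/4$ are all valid losses for arm $i$.

We define a distribution $\PP_0$ under which all losses are independent. If $i\notin S$ or $d_t(i)=0$, let $\ell_t(i)=\mu_t$. Otherwise, put
\[
\pi=\frac{d_t(i)}{d_t(i)+w_t(i)}\le\frac12\qquad\text{and}\qquad\theta=\frac12\min\Big\{1,\frac{w_t(i)}{c_i}\Big\},
\]
and let $\ell_t(i)$ be $\mu_t+w_t(i)/4$ with probability $\pi(1+\theta)$, and $\mu_t-d_t(i)/4$ otherwise. For $i\in S$, define $\PP_i$ in the same way, except that arm $i$ uses $\pi(1-\theta)$ in place of $\pi(1+\theta)$. Write $\E_0$ and $\E_i$ for the corresponding expectations, including the learner's randomness.

For $i\in S$, let $\delta_t(i)=h_t(i,c_i)/8$, which equals $\theta d_t(i)/4$ when $d_t(i)>0$. Then
\[
\E_0[\ell_t(i)]=\mu_t+\delta_t(i),\qquad\E_i[\ell_t(i)]=\mu_t-\delta_t(i),\qquad\sum_t\delta_t(i)=4B_i~.
\]
Let $\KL_t(i)$ be the Kullback--Leibler divergence of the law of $\ell_t(i)$ under $\PP_0$ from its law under $\PP_i$. Bernoulli laws satisfy $\KL(p\|p')\le(p-p')^2/(p'(1-p'))$. Here $p'=\pi(1-\theta)\ge\pi/2$ and $1-p'\ge1-\pi$, so
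\begin{equation}\label{eq:kl}
\KL_t(i)\le\frac{8\theta^2\pi}{1-\pi}=\frac{8\theta^2d_t(i)}{w_t(i)}=\frac{32\,\theta\,\delta_t(i)}{w_t(i)}\le\frac{16\,\delta_t(i)}{c_i}~.
\end{equation}
If $d_t(i)=0$, the two ends of this inequality are both zero.

\subsection{The cost of testing each arm}

For $i\in S$, let $N_i=\sum_t\delta_t(i)\one_{I_t=i}$, which lies in $[0,4B_i]$. The learner's guarantees hold for every loss sequence, and hence on average. Moreover, $I_t$ is independent of the losses of round $t$. Under $\PP_0$, the guarantee against arm $k$ therefore gives
\begin{equation}\label{eq:null}
\sum_{i\in S}\E_0[N_i]\le B_k~.
\end{equation}
In particular, $\E_0[N_i]\le B_k\le B_i$. Under $\PP_i$, every arm other than $i$ has mean loss at least $\mu_t$. So the guarantee against arm $i$ gives $4B_i-\E_i[N_i]\le B_i$.

It follows that $\E_i[N_i]-\E_0[N_i]\ge2B_i$. Thus the laws of the learner's actions and observations under $\PP_0$ and $\PP_i$ are at total variation distance at least $1/2$. By Pinsker's inequality, their divergence is at least $1/2$. The chain rule and \eqref{eq:kl} now yield
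\[
\frac12\le\sum_t\PP_0(I_t=i)\,\KL_t(i)\le\frac{16\,\E_0[N_i]}{c_i}~.
\]
So $c_i\le32\,\E_0[N_i]$. Summing over $i\in S$ and using \eqref{eq:null} proves the first statement.

For the second, let $R$ be the learner's worst-case regret. We have $R\ge0$, since all arms may have loss $\mu_t$ in every round $t$. Take any $B>R$, set all $B_i=B$, and choose $k$ to minimize $C_k(32B)$. Since $K\ge2$,
\[
\sum_iC_i(32B)\le2\sum_{i\ne k}C_i(32B)\le64B~.
\]
These budgets show that $\Gamma\le64B$. Letting $B$ decrease to $R$ completes the proof.

\section{Proofs of Corollaries~\ref{cor:norm} and~\ref{cor:minimax}}

If $i\notin G_t$, then $a_t(i)>b_t(j_t)\ge b_t^*$, so $d_t(i)=0$. Hence $V_i\le U_i$, where $U_i=4\sum_{t:i\in G_t}\epsilon_t(i)^2$. Let $U=\sum_iU_i$. If $U=0$, then $\Gamma=0$ and playing a safe arm suffices. Otherwise, the parameters $c_i=U_i/\sqrt U$ and $X_i=\sqrt U$ satisfy the condition of \thmref{thm:upper}, by \eqref{eq:facts}. So $R_T\le4\sqrt U$, which is Corollary~\ref{cor:norm}.

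We turn to Corollary~\ref{cor:minimax}. If $\Gamma_\epsilon=0$, all radii vanish and $R^*=0$. Otherwise, let $\bar c_1,\dots,\bar c_K$ attain the minimum in \eqref{eq:gammaeps}. Whatever the centers, $d_t(i)\le w_t(i)=2\epsilon_t(i)$, so $H_i(2\bar c_i)\le2\Gamma_\epsilon$. \thmref{thm:upper} with $c_i=2\bar c_i$ and $X_i=2\Gamma_\epsilon$ gives $R^*\le8\Gamma_\epsilon$. Conversely, the schedule with all centers equal is aligned and has $d_t(i)\ge\epsilon_t(i)$. For this schedule $\Gamma\ge\Gamma_\epsilon$, and \thmref{thm:lower} gives $R^*\ge\Gamma_\epsilon/64$.

Finally, suppose the radii are constant in time and let $D>0$. The least $c$ with $T\min\{\epsilon(i),\epsilon(i)^2/c\}\le D$ is $0$ if $T\epsilon(i)\le D$, and $T\epsilon(i)^2/D$ otherwise. Thus $\Gamma_\epsilon\le D$ if and only if
\[
T\sum_{i\,:\,T\epsilon(i)>D}\epsilon(i)^2\le D^2~.
\]
This holds if and only if some $k$ satisfies both $T\epsilon(k+1)\le D$ and $T\sum_{i\le k}\epsilon(i)^2\le D^2$, which is the stated formula.

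\section{Proof of \thmref{thm:online}}

The algorithm is a sequence of runs. A \emph{run} starts at some round $t_0$ and has parameters $D>0$ and $\rho\ge2$. Put $N=1+\log_\rho(2K)$ and $X=D/N$. After seeing the intervals of round $t\ge t_0$, the run computes
\[
\gamma_t(i)=\min\Big\{c\in\{\rho^jD/K:j=0,1,\dots\}~:~\sum_{s=t_0}^th_s(i,c)\le X\Big\},
\]
which is nondecreasing in $t$. If $\sum_i\gamma_t(i)>2D$, the run aborts without playing round $t$. Otherwise, each arm with $t=t_0$ or $\gamma_t(i)\ne\gamma_{t-1}(i)$ discards any account it holds and opens a new one, with $W_i=c_i=\gamma_t(i)$ and $X_i=X$. The round is then played as in \secref{sec:known}. The budgets and the time of aborting depend only on the schedule, so they are not random.

\begin{lemma}\label{lem:run}
Over the rounds played by a run, the regret against any arm is at most $10D$. If $\rho\sum_iC_i(D/N)\le D$, the run never aborts.
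\end{lemma}

\begin{proof}
By the definition of $\gamma_t(i)$, every account satisfies the condition of \lemref{lem:account} on the block of rounds in which it is open. The budgets used lie in $[D/K,2D]$, so each arm opens at most $N$ accounts. Since $\rho\ge2$, the budgets of one arm sum to at most twice its last budget. The budgets of all accounts therefore sum to at most $4D$. By \eqref{eq:split} and \lemref{lem:account}, the regret is at most $2\cdot4D+2NX=10D$.

For the second claim, every grid point $c\ge C_i(X)$ satisfies the constraint defining $\gamma_t(i)$. Hence $\gamma_t(i)\le\max\{D/K,\rho\,C_i(X)\}$, and $\sum_i\gamma_t(i)\le D+\rho\sum_iC_i(X)\le2D$.
\end{proof}

As long as all overlaps are zero, the algorithm plays a safe arm, which contributes nonpositive regret. If this lasts for the whole game, we are done. Otherwise, let $D_0=\max_id_t(i)$ in the first round $t$ where this is positive. From that round on, the algorithm executes runs with parameters
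\[
(D,\rho)=(D_0,2),\ (D_0,\kappa),\ (2D_0,2),\ (2D_0,\kappa),\ (4D_0,2),\ \dots
\]
Each run starts in the round in which the previous one aborted.

For $\rho=\kappa$ we have $N=\kappa$. If $D\ge\kappa\Gamma$, then $\sum_iC_i(D/N)\le\sum_iC_i(\Gamma)\le\Gamma\le D/\kappa$, so the run does not abort. For $\rho=2$ we have $N=\log_2(4K)$, and \eqref{eq:facts} gives $\sum_iC_i(D/N)\le NV/D$. So this run does not abort if $D\ge\sqrt{2V\log_2(4K)}$.

Let $D^*$ be the smaller of these two thresholds. By \eqref{eq:facts}, $D_0\le\Gamma\le D^*$. Hence every value of $D$ that is used is less than $2D^*$, and these values sum to less than $4D^*$. Each is used by at most two runs, so \lemref{lem:run} gives $R_T\le2\cdot10\cdot4D^*=80D^*$.

\section{Proof of \thmref{thm:onlinelower}}

Note that $M\ge2$, and let $\rho=M^2$. The game has $M$ phases, and phase $l$ lasts $T_l=\rho^{M-l}$ rounds. Put $n_l=2MT_l$, so that $n_1=2M^{2M-1}\le K$. For a permutation $\sigma$ of the arms, let $A_l=\{\sigma(1),\dots,\sigma(n_l)\}$. In phase $l$, the arms in $A_l$ have the interval $[-1/T_l,1/T_l]$, and all others have the interval $\{0\}$. These schedules are relabelings of one another.

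We first bound $\Gamma$. Give budget $0$ to the arms outside $A_1$, whose overlaps all vanish. If $l$ is the last phase with $i\in A_l$, let $c_i=2/(\rho T_l)$. In a phase $j\le l$ we have $d_t(i)\le w_t(i)=2/T_j$, so
\[
H_i(c_i)\le\sum_{j=1}^l2\min\big\{1,\rho^{\,1-(l-j)}\big\}\le2\Big(2+\frac1{\rho-1}\Big)\le6~.
\]
Also $\sum_ic_i\le\sum_l2n_l/(\rho T_l)=4M^2/\rho=4$. Hence $\Gamma\le6$.

Now draw $\sigma$ uniformly at random before the game. Arm $\sigma(1)$ has loss $-1/T_l$ throughout phase $l$, and all other losses are $0$. The total loss of $\sigma(1)$ is $-M$.

Consider a reference game with the same intervals and the same internal randomness of the learner, in which all losses are $0$. The learner acts identically in the two games up to and including her first pull of $\sigma(1)$. So she pulls this arm at some point in one game if and only if she does in the other. In the reference game, her actions in phase $l$ are determined by her randomness and by $A_1,\dots,A_l$. Conditionally on these, $\sigma(1)$ is uniform on $A_l$. She therefore pulls it in phase $l$ with probability at most $T_l/n_l=1/(2M)$, and pulls it at all with probability at most $1/2$.

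In the real game, her total loss is $0$ if she never pulls $\sigma(1)$, and is always at least $-M$. Her regret, averaged over $\sigma$, is thus at least $M/2$. It follows that $R_T\ge M/2$ for some fixed $\sigma$.

\end{document}
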